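\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\par\smallskip}

\title{\bf Critical exponents for local and global controls\\ of heat equations under rectangular constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega\subset\R^n$, $n\ge2$, be a smooth bounded domain or a box. We consider time optimal null controls for the heat equation which act on an open set $\omega\subset\Omega$ and whose $j$-th Fourier coefficient is bounded by $\exp(-\lambda_j^\theta)$. When $\omega=\Omega$, the critical value of $\theta$ for the existence of optimal controls from all initial states is $1$. We construct proper subsets for which it is at least $n/(n-1)$. It never exceeds $n/(n-2)$, and in every box some $\omega$ attains this bound. For $n=2$, it is infinite for some $\omega$ if and only if a condensation exponent of the spectrum vanishes. This holds for all rectangles and for a $C^\infty$-dense set of smooth planar domains. Our control regions arise from any open set compactly contained in $\Omega$ by adding countably many balls with arbitrarily small sum of radii.
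\end{abstract}

\section{Introduction}

Let $n\ge 2$, and let $\Omega\subset\R^n$ be either a bounded domain of class $C^\infty$ or a box, that is, a product of bounded open intervals. For a nonempty open set $\omega\subset\Omega$ and $y_0\in L^2(\Omega)$, denote by $y(\cdot;u,y_0)$ the solution of
\begin{equation}\label{state}
\partial_ty-\Delta y=\chi_\omega u\ \text{ in }\Omega\times\R^+,\qquad
y=0\ \text{ on }\partial\Omega\times\R^+,\qquad y(0)=y_0 .
\end{equation}
Let $A=-\Delta$ with the Dirichlet condition. Its eigenvalues are $\lambda_1<\lambda_2\le\cdots$, and $\{\xi_j\}$ is a corresponding real orthonormal basis with $\xi_1>0$.

Wang and Xu \cite{WX} found that time optimal controls may exist when $\omega$ is a proper subset although they do not exist when $\omega=\Omega$. Their target has finite codimension, so their problem reduces to finitely many ordinary differential equations. At the end of their paper they turn to the full problem, in which the target is $0$ and every Fourier coefficient of the control has its own bound. Our aim is to show that {\it the advantage of local controls persists for the full problem, and to measure it.} We treat existence only, and not the bang-bang property.

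For $\theta>0$, put $a_j=\exp(-\lambda_j^\theta)$ and
$$U_\theta=\Big\{\sum_{j\ge1}u_j(\cdot)\xi_j\ \Big|\ u_j:\R^+\to[-a_j,a_j]\text{ is measurable for each }j\Big\}.$$
The problem is
$$(P_\theta)\qquad\qquad \inf\{t\ge0\mid y(t;u,y_0)=0,\ u\in U_\theta\}.$$
We call it {\it solvable} if it has an optimal control for every $y_0\in L^2(\Omega)$. The {\it critical exponent} of $\omega$ is
$$\theta_c(\omega)=\sup\{\theta>0\mid (P_\theta)\text{ is solvable}\}.$$
By Lemma \ref{dual}, $(P_\theta)$ is solvable for all $\theta<\theta_c(\omega)$, and multiplying the $a_j$ by a positive constant does not affect solvability.

Two more definitions are needed. For large $\mu$, let $D(\mu)$ be the least number such that
\begin{equation}\label{D}
\#\{i\mid\lambda_i\in I,\ \lambda_i\le\mu\}\le \frac{\mu D(\mu)}{\sigma}
\end{equation}
for all $\sigma\in[1,\mu]$ and all closed intervals $I$ of length $\mu e^{1-\sigma}$. The {\it condensation exponent} of $\Omega$ is
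$$\kappa=\limsup_{\mu\to\infty}\frac{\log D(\mu)}{\log\mu}.$$
Taking $\sigma=\mu$ gives $D(\mu)\ge1$. Taking $\sigma=1$ and using Weyl's law gives $\kappa\ge(n-2)/2$.

Next, let $\omega_0$ be an open set, possibly empty, with $\overline{\omega_0}\subset\Omega$. An {\it $\e$-enlargement} of $\omega_0$ is the union of $\omega_0$ and countably many disjoint open balls in $\Omega\setminus\overline{\omega_0}$ whose radii have sum less than $\e$.

Our results are as follows. In (b)--(d), $\omega_0$ and $\e>0$ are arbitrary. We read $n/0$ as $\infty$.
\begin{itemize}
\item[(a)] $\theta_c(\Omega)=1$, and $1\le\theta_c(\omega)\le \frac{n}{2\kappa}\le\frac n{n-2}$ for every $\omega$ (Theorems \ref{one} and \ref{upper}).
\item[(b)] Some $\e$-enlargement $\omega$ of $\omega_0$ has $\theta_c(\omega)\ge \frac n{n-1}$ (Theorem \ref{general}).
\item[(c)] If $\Omega$ is a box, some $\e$-enlargement $\omega$ of $\omega_0$ has $\theta_c(\omega)=\frac n{n-2}$ (Theorem \ref{box}).
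\item[(d)] Let $n=2$. There is an $\omega$ with $\theta_c(\omega)=\infty$ if and only if $\kappa=0$, and then $\omega$ can be taken to be an $\e$-enlargement of $\omega_0$. Every smooth bounded planar domain has arbitrarily $C^\infty$-small deformations with $\kappa=0$ (Theorems \ref{plane} and \ref{dense}).
\end{itemize}
For example, in a three-dimensional box the global control has exponent $1$ and the best local controls have exponent $3$. By varying $\omega_0$, one reaches $3$ either with a set of arbitrarily small volume, or by switching the global control off on a set of arbitrarily small volume.

Existence under rectangular constraints was studied by L\"u and Wang \cite{LW}, whose precise hypothesis on the $a_j$ I have not been able to consult. The facts $\theta_c(\omega)\ge1=\theta_c(\Omega)$ are routine consequences of the Lebeau--Robbiano method \cite{LR}, and no novelty is claimed for them. They show that no existence theorem valid for all $\omega$ can pass $\theta=1$. In dimension one, a single well-chosen profile gives null controllability \cite{FR}; see \cite{LX} for a recent application. For $n\ge2$, finitely many profiles never do, because $\sum1/\lambda_i=\infty$ \cite{AI}. I know of no earlier existence theorem for $n\ge2$ and $\theta>1$.

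The exponent $n/(n-2)$ comes from a count. There are about $\mu^{n/2}$ modes below the energy $\mu$. At a cost that dissipation can absorb, one scalar control can handle almost $\mu$ of them. So about $\mu^{n/2-1}$ coefficients should suffice, namely those with $\lambda_j\le\mu^{(n-2)/n}$. The difficulty is that the profiles $\chi_\omega\xi_j$ cannot be chosen independently. One set $\omega$ must serve all $j$ and all energies.

Several ideas are borrowed. Adding a ball to $\omega$ to make the numbers $\langle\chi_\omega\xi_i,\xi_j\rangle$ nonzero is due to \cite{WX}; estimate \eqref{block} below is a quantitative matrix analogue. Conditions on spectral windows were used for parabolic control in \cite{DM}, and condensation of eigenvalues was related to minimal control times in \cite{ABGT}. Lemma \ref{groups} uses products of Newman's type \cite{Ne}. The random signs in Theorem \ref{construct} follow the random demodulator of \cite{TL}.

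\medskip
\noindent{\bf Notation.} The norm of $L^2(\Omega)$ is $\|\cdot\|$. The space $E_\mu=\operatorname{span}\{\xi_i\mid\lambda_i\le\mu\}$ has dimension $N(\mu)\asymp\mu^{n/2}$, and $P_\mu$ is the orthogonal projection onto it. Positive constants $c,C$ may change from line to line. We work at {\it levels} $s\in\mathbb N$, with
$$\mu_s=e^{s^3},\qquad w_s=e^{s^2}.$$
Thus $w_s=\mu_s^{o(1)}$, $w_s$ eventually exceeds every power of $\log\mu_s$, and $\mu_{s+1}\le w_{s+1}^3\mu_s$.

\section{Studies of Problem $(P_\theta)$ for an arbitrary control region}

Define the continuous seminorm $p(\ph)=\sum_ja_j|\langle\chi_\omega\ph,\xi_j\rangle|$ on $L^2(\Omega)$.

\begin{Lemma}\label{dual}
Problem $(P_\theta)$ is solvable if and only if there are $T,C>0$ such that
\begin{equation}\label{obs}
\|e^{-TA}\ph\|\le C\int_0^Tp(e^{-tA}\ph)\,dt\qquad\text{for all }\ph\in L^2(\Omega).
\end{equation}
\end{Lemma}

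\begin{proof}
The set $\{y(T;u,0)\mid u\in U_\theta\}$ is convex, symmetric and weakly compact. Its support function is the integral in \eqref{obs}. Hence the set $K_T$ of states that can be steered to $0$ at time $T$ is closed, convex and symmetric, and \eqref{obs} says that $K_T$ contains the ball of radius $1/C$ about $0$. The sets $K_T$ increase with $T$. If $(P_\theta)$ is solvable, they cover $L^2(\Omega)$, and Baire's theorem gives \eqref{obs}.

Conversely, assume \eqref{obs}. Free decay brings any $y_0$ into $K_T$, so the infimum $t^*$ is finite. Extend the controls of a minimizing sequence by zero after their hitting times. A weak limit $u\in U_\theta$ of a subsequence satisfies $y(t;u,y_0)=0$ for all $t>t^*$, and hence for $t=t^*$.
\end{proof}

The next lemma is the Lebeau--Robbiano iteration, in the telescoping form of \cite{Mil}.

\begin{Lemma}\label{iterate}
Let $\nu_s\ge1$. Suppose that, for all large $s$,
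\begin{equation}\label{low}
\|\ph\|\le e^{\mu_s/w_s^4}\int_0^{1/\mu_s}\|P_{\nu_s}\chi_\omega e^{-tA}\ph\|\,dt\qquad\text{for all }\ph\in E_{\mu_s}.
\end{equation}
If $\theta\limsup_s(\log\nu_s/\log\mu_s)<1$, then \eqref{obs} holds for every $T>0$.
\end{Lemma}

\begin{proof}
Put $b_s=\mu_s/w_s^4$, $t_s=2^{-s}$ and $\ph(t)=e^{-tA}\ph$, where $\ph\in L^2(\Omega)$. For large $s$ we have $\nu_s^\theta\le b_s$, so $\|P_{\nu_s}\chi_\omega\psi\|\le e^{b_s}p(\psi)$ for all $\psi$. Apply \eqref{low} to $P_{\mu_s}\ph(3t_s/4)$. The rest of $\ph(3t_s/4)$ has norm at most $e^{-\mu_st_s/4}\|\ph(t_{s+1})\|$. Therefore
$$e^{-2b_s}\|\ph(t_s)\|\le\int_{t_{s+1}}^{t_s}p(\ph(t))\,dt+Ce^{-\mu_st_s/4}\|\ph(t_{s+1})\|.$$
Since $b_{s+1}\le\mu_s/w_{s+1}$, the last coefficient is at most $e^{-2b_{s+1}}$ for large $s$. Summing over $s\ge s_1$, where $s_1$ is large and $t_{s_1}\le T$, gives \eqref{obs}.
\end{proof}

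\begin{Theorem}\label{one}
We have $\theta_c(\omega)\ge1$ for every $\omega$, and $\theta_c(\Omega)=1$.
\end{Theorem}

\begin{proof}
The spectral inequality \cite{LR,JL} states that $\|\ph\|\le Ce^{C\sqrt\mu}\|\chi_\omega\ph\|$ on $E_\mu$. For a box it follows by odd reflection to a torus. Since $\|\chi_\omega\ph\|^2\le\|P_\mu\chi_\omega\ph\|\|\ph\|$ on $E_\mu$, we get \eqref{low} with $\nu_s=\mu_s$. If $\omega=\Omega$, then \eqref{obs} with $\ph=\xi_j$ gives $e^{-T\lambda_j}\le CTa_j$ for all $j$. This forces $\theta\le1$.
\end{proof}

\begin{Remark}
Not every proper subset has an advantage. Let $\omega=\Omega'\times I$ be a slab in a box $\Omega'\times(0,l)$, and let $\ph=\xi'(x')\sin(\pi x_n/l)$ be an eigenfunction with eigenvalue $\lambda$. Then $\chi_\omega\ph$ is orthogonal to all $\xi_j$ with $\lambda_j<\lambda$. Testing \eqref{obs} with these functions gives $\theta_c(\omega)=1$.
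\end{Remark}

\begin{Theorem}\label{upper}
For every $\omega$, we have $\theta_c(\omega)\le n/(2\kappa)\le n/(n-2)$.
\end{Theorem}

\begin{proof}
Assume $\kappa>0$ and $\theta>\theta'>n/(2\kappa)$. Choose $\delta>0$ with $n/(2\theta')+2\delta<\kappa$. For arbitrarily large $\mu$, there are $\sigma\in[1,\mu]$ and an interval of length $\mu e^{1-\sigma}$ containing at least $\mu^{1+n/(2\theta')+2\delta}/\sigma$ eigenvalues $\lambda_i\le\mu$. Let $H$ be the span of their eigenfunctions, and let $\lambda$ be the least of them.

Put $\nu=\mu^{1/\theta'}$ and $M=\lceil\mu^{1+\delta}/\sigma\rceil$. Then $MN(\nu)<\dim H$. So some unit vector $\ph\in H$ satisfies
$$P_\nu\chi_\omega(A-\lambda)^l\ph=0,\qquad 0\le l<M.$$
Fix $T>0$. By Taylor's formula for $e^{-t(A-\lambda)}$, for $t\le T$ and large $\mu$,
$$\|P_\nu\chi_\omega e^{-tA}\ph\|\le\frac{(T\mu e^{1-\sigma})^M}{M!}
\le\big(e^2T\sigma e^{-\sigma}\mu^{-\delta}\big)^M\le e^{-\sigma M/2}\le e^{-\mu^{1+\delta}/2}.$$
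Also $\sum_{\lambda_j>\nu}a_j\le C\exp(-\mu^{\theta/\theta'}/2)$. Thus the right side of \eqref{obs} is $o(e^{-T\mu})$, while its left side is at least $e^{-T\mu}$. Hence $(P_\theta)$ is not solvable.
\end{proof}

\section{Studies of Problem $(P_\theta)$ for suitable proper subsets}

We first divide the modes into small groups that can be told apart by their time dependence. For a set $g$ of indices, let $H_g=\operatorname{span}\{\xi_i\mid i\in g\}$.

\begin{Lemma}\label{groups}
Let $s$ be large, $\mu=\mu_s$, $w=w_s$ and $N=N(\mu)$. There is a partition of $\{1,\dots,N\}$ into groups with the following properties.
\begin{itemize}
\item[(i)] Equal eigenvalues belong to the same group. Each group $g$ satisfies $\#g\le w^9D(\mu)$ and $|\sqrt{\lambda_i}-\sqrt{\lambda_j}|\le3\mu^{-1/4}$ for $i,j\in g$.
\item[(ii)] Let $B$ be a linear operator on $L^2(\Omega)$ of norm at most $1$ such that $\|B\ph\|\ge e^{-w}\|\ph\|$ on every $H_g$. Then
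$$\|\ph\|\le e^{\mu/w^4}\int_0^{1/\mu}\|Be^{-tA}\ph\|\,dt\qquad\text{for all }\ph\in E_\mu.$$
\end{itemize}
\end{Lemma}

\begin{proof}
Put $x_i=\lambda_i/\mu\in(0,1]$ for $i\le N$; these points are counted with multiplicity. Put $D=D(\mu)$ and $m=\lceil w^8D\rceil$. We argue in three steps.

\step{Step 1. The partition.}
Call an interval $[z-r,z+r]$ {\it clean} if $\big||x_i-z|-r\big|\ge r/(8N)$ for all $i$. By the pigeonhole principle, any interval of positive length becomes clean after dilation about its center by some factor in $[1,2]$. We form a family $\mathcal I$ of clean intervals of two kinds.

Those of the first kind are clean dilates of $[l^2\mu^{-3/2},(l+1)^2\mu^{-3/2}]$, for the integers $0\le l\le\mu^{3/4}$.

Those of the second kind are chosen successively. Call $x_i$ {\it free} if it lies in no interval of the second kind chosen so far. While at least $m$ points are free, take a shortest closed interval $J$ containing at least $m$ free points, and add a clean dilate of $J$ to $\mathcal I$. By \eqref{D} with $\sigma=\mu$, we have $|J|>e^{1-\mu}$. The dilate is covered by three intervals shorter than $J$. It therefore contains at least $m$ and fewer than $3m$ free points.

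Put $i$ and $j$ in the same group if $x_i$ and $x_j$ belong to exactly the same members of $\mathcal I$. Each group has fewer than $3m$ elements and lies in an interval of the first kind. This gives (i).

For $I=[z-r,z+r]$, put $\varrho_I(x)=(r^2+(x-z)^2)^{1/2}$. We claim that
\begin{equation}\label{count}
\#\mathcal I\le\frac{2\mu}{w^8},\qquad
\sum_{I\in\mathcal I}\log^+\frac1{\varrho_I(x_i)}\le\frac{C\mu\log\mu}{w^8}\quad(i\le N).
\end{equation}
The first bound follows from $N\le\mu D$. In the sum, the first kind contributes $O(\mu^{3/4}\log\mu)$. If $\varrho_I(x_i)\le e^{-\sigma}$, then $I\subset[x_i-e^{1-\sigma},x_i+e^{1-\sigma}]$. For $1\le\sigma\le\mu$, \eqref{D} shows that this happens for at most $2\mu D/(m\sigma)\le2\mu/(w^8\sigma)$ intervals of the second kind. For $\sigma>\mu$ it happens for none of them. Integrating in $\sigma$, with the first bound used for $\sigma<1$, proves \eqref{count}.

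\step{Step 2. Polynomials that separate the groups.}
Let $\ell=\lceil\log_2(24N)\rceil$, $q=\lceil w\rceil$ and $v_I(x)=(r^2-(x-z)^2)/\varrho_I(x)^2$. Cleanness gives $2^{-\ell}\le|v_I(x_i)|\le1$. Moreover $v_I(x_i)>0$ exactly when $x_i\in I$. Define the nonnegative polynomials
$$\pi_I^\pm(x)=\prod_{j=0}^{\ell}\Big[\varrho_I(x)^2\big(2^{-j}\pm v_I(x)\big)\Big]^{2q}.$$
For $v\in[2^{-\ell},1]$, all the ratios $|2^{-j}-v|/(2^{-j}+v)$ are at most $1$, and one is at most $1/3$. Hence, for $x_i\in I$,
$$\pi_I^-(x_i)\le9^{-q}\pi_I^+(x_i),\qquad \pi_I^+(x_i)\ge\big(2^{-\ell}\varrho_I(x_i)^2\big)^{2q(\ell+1)}.$$
For $x_i\notin I$, the same holds with the signs exchanged.

Let $\Pi_g=\prod_{I\in\mathcal I}\pi_I^\pm$, with the sign $+$ exactly for those $I$ that contain the points of $g$. Put $d=\mu/w^6$. By \eqref{count}, $\Pi_g$ is a product of $o(d)$ polynomials of degree at most two with bounded coefficients. So its degree is at most $d$, and the moduli of its coefficients have sum at most $e^d$. Again by \eqref{count},
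\begin{equation}\label{sep}
\Pi_g(x_i)\ge e^{-d},\qquad 0\le\Pi_{g'}(x_i)\le9^{-q}\Pi_g(x_i)\qquad(i\in g,\ g'\ne g).
\end{equation}

\step{Step 3. Proof of (ii).}
Let $\ph=\sum_g\ph_g$ be a unit vector, with $\ph_g\in H_g$. Put $\psi_g=\Pi_g(A/\mu)\ph_g$ and $\psi=\sum_g\psi_g$. By \eqref{sep},
$$\|\psi\|\ge e^{-d},\qquad\|\Pi_g(A/\mu)\ph-\psi_g\|\le9^{-q}\|\psi\|.$$
Choose $g$ with $\|\psi_g\|\ge N^{-1/2}\|\psi\|$. Then
$$\|B\Pi_g(A/\mu)\ph\|\ge(e^{-w}N^{-1/2}-9^{-q})\|\psi\|\ge e^{-2d}.$$
Consequently $\|B(A/\mu)^j\ph\|\ge e^{-3d}$ for some integer $0\le j\le d$.

Let $F(t)=Be^{-tA/\mu}\ph$ and $M=\lceil wd\rceil$. On $[0,1]$, $F$ is within $1/M!$ of its Taylor polynomial of degree $M-1$ at $0$. The coefficients of a polynomial of that degree are at most $C^M$ times its $L^1(0,1)$ norm, as one sees by expanding in Legendre polynomials. Thus
$$e^{-M}\le\frac{e^{-3d}}{j!}\le C^M\Big(\int_0^1\|F(t)\|\,dt+\frac1{M!}\Big).$$
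It follows that $\int_0^1\|F\|\ge e^{-CM}$. Since $M\le2\mu/w^5$, rescaling time proves (ii).
\end{proof}

We fix these partitions from now on. We need some facts about eigenfunctions. For smooth $\Omega$, Sogge \cite[Theorem 1.1]{So1} proved
\begin{equation}\label{sogge}
\sum_{|\sqrt{\lambda_i}-k|\le1}\xi_i(x)^2\le C(1+k)^{n-1}\qquad(x\in\Omega,\ k\ge0).
\end{equation}
Elliptic regularity and Hopf's lemma give
\begin{equation}\label{crude}
\|\ph\|_{C^1(\overline\Omega)}\le\mu^C\|\ph\|\quad(\ph\in E_\mu,\ \mu\ge2),\qquad \xi_1(x)\ge c\dist(x,\partial\Omega)^n.
\end{equation}
For a box, \eqref{sogge} and \eqref{crude} follow from the explicit eigenfunctions and a count of lattice points. The next lemma uses the classical multipliers of Rellich and Morawetz. For small-ball bounds on closed manifolds, compare \cite{So2}.

\begin{Lemma}\label{spread}
Let $K\subset\Omega$ be compact. There are $\delta,c,C>0$ such that, for every $k\ge\sqrt{\lambda_1}$ and every unit vector $\ph\in\operatorname{span}\{\xi_i\mid k\le\sqrt{\lambda_i}\le k+\delta\}$,
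$$\int_{\Omega\cap B_r(x_0)}\ph^2\le Cr^{2/3}\quad(x_0\in\R^n,\ r>0),\qquad \int_{\Omega\setminus K}\ph^2\ge c.$$
\end{Lemma}

\begin{proof}
Let $\delta\le1$ and $f=(\Delta+k^2)\ph$. Then $\|f\|\le C\delta k$ and $k\le\|\nabla\ph\|\le Ck$. Write $\nn$ for the outer normal. For a smooth vector field $Z$, integration by parts gives
\begin{equation}\label{rellich}
\int_\Omega (\nabla Z)\nabla\ph\cdot\nabla\ph
=\frac12\int_{\partial\Omega}Z\cdot\nn\,|\partial_\nn\ph|^2+\frac14\int_\Omega(\Delta\dv Z)\ph^2
-\int_\Omega f\Big(Z\cdot\nabla\ph+\frac{\dv Z}2\ph\Big).
\end{equation}
A fixed field with $Z\cdot\nn\ge1$ yields $\int_{\partial\Omega}|\partial_\nn\ph|^2\le Ck^2$.

Let $k^{-2/3}\le r\le1$ and $Z=\nabla(r^2+|x-x_0|^2)^{1/2}$. The matrix $\nabla Z$ is nonnegative, and it is at least $c/r$ on $B_{2r}(x_0)$. Also $|Z|\le1$, $|\dv Z|\le Ck$ and $|\Delta\dv Z|\le Cr^{-3}\le Ck^2$. Hence $\int_{\Omega\cap B_{2r}}|\nabla\ph|^2\le Crk^2$. Test the equation $\Delta\ph+k^2\ph=f$ against $\zeta^2\ph$, where $\zeta$ is a cutoff between $B_r$ and $B_{2r}$. This gives
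$$k^2\int_{\Omega\cap B_r}\ph^2\le C(rk^2+r^{-2}+k)\le Crk^2.$$
Thus $\int_{\Omega\cap B_r}\ph^2\le C\max(r,k^{-2/3})$ for all $r$. This proves the first claim for $1/k\le r\le1$. For $r\le\min(1,1/k)$, \eqref{sogge} gives the bound $Ck^{n-1}r^n\le Cr$. For $r>1$ the claim is trivial.

Now take $Z=\zeta x$, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ near $K$. With $S=\Omega\cap\operatorname{supp}(1-\zeta)$, \eqref{rellich} gives
$$k^2\le\|\nabla\ph\|^2\le C\int_S(|\nabla\ph|^2+\ph^2)+C\delta k^2\le Ck^2\int_{\Omega\setminus K}\ph^2+C\delta k^2.$$
The last step is Caccioppoli's inequality, with a cutoff equal to $1$ on $S$ and to $0$ near $K$. Taking $\delta$ small finishes the proof.
\end{proof}

We introduce a condition on a sequence of lengths $h_s$.
\begin{itemize}
\item {\bf (H)} For all large $s$, we have $1/\mu_s\le h_s\le1$, and
$$\sum_{i\in g}\int_{Q\cap\Omega}\xi_i^2\le\frac1{w_s}$$
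for every group $g$ of level $s$ and every cube $Q$ of side $h_s$.
\end{itemize}

\begin{Theorem}\label{construct}
Assume {\rm (H)}, and put $\nu_s=(w_s/h_s)^2$. For every open $\omega_0$ with $\overline{\omega_0}\subset\Omega$ and every $\e>0$, there is an $\e$-enlargement $\omega$ of $\omega_0$ such that, for all large $s$ and all groups $g$ of level $s$,
\begin{equation}\label{block}
\|P_{\nu_s}\chi_\omega\ph\|\ge e^{-w_s}\|\ph\|\qquad\text{for all }\ph\in H_g.
\end{equation}
Consequently
\begin{equation}\label{lower}
\theta_c(\omega)\ge\frac1{2\alpha},\qquad\text{where }\alpha=\limsup_{s\to\infty}\frac{\log(1/h_s)}{\log\mu_s}.
\end{equation}
For $\theta<1/(2\alpha)$, inequality \eqref{obs} holds for every $T>0$.
\end{Theorem}

\begin{proof}
By Lemma \ref{groups}(ii), \eqref{block} implies \eqref{low}. In view of Lemmas \ref{dual} and \ref{iterate}, it suffices to prove \eqref{block}.

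Put $\eta_s=\exp(-(s!)^4)$. For any fixed $C$ and all large $s$,
\begin{equation}\label{scales}
\eta_s\le\mu_s^{-C},\qquad e^{-w_s/C}\le\eta_{s+1}=\eta_s^{(s+1)^4}.
\end{equation}
We start from $\omega_{s_0-1}=\omega_0$, with $s_0$ large. For $s\ge s_0$, we form $\omega_s$ by adding to $\omega_{s-1}$ at most $C\eta_s^{-n}$ balls of radius at most $2\eta_s^{3n}$. Finally, $\omega=\bigcup_s\omega_s$. The radii $r_l$ of all the balls then satisfy
\begin{equation}\label{radii}
\sum_lr_l\le\sum_lr_l^{2/3}\le C\eta_{s_0}^n,
\end{equation}
which is less than $\e$ for large $s_0$. Fewer than $\eta_s^{-1/3}$ balls are added before level $s$.

Fix $s\ge s_0$ and drop the subscript from $\mu,w,h,\nu,\eta$. Put $N=N(\mu)$ and $R=\lfloor\log_2N\rfloor+1\le Cs^3$. The constants below do not depend on $s$, on $s_0$, or on earlier choices. The construction of $\omega_s$ takes five steps.

\step{Step 1. A lattice of possible centers.}
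Let $X$ be the set of points of $\eta\mathbb Z^n\cap\Omega$ at distance more than $n\eta$ from $\partial\Omega\cup\omega_{s-1}$. Fix a compact set $K\subset\Omega$ whose interior contains $\overline{\omega_0}$. The cubes of side $\eta$ centered at the points of $X$ lie in $\Omega$. They cover $\Omega\setminus K$, except for points within $2n\eta$ of $\partial\Omega$ or of an earlier ball.

Let $\ph\in H_g$ be a unit vector. Lemma \ref{spread} applies to it, by Lemma \ref{groups}(i). By that lemma, \eqref{crude} and \eqref{radii}, the integral of $\ph^2$ over the exceptional set is at most $\mu^C\eta+C\eta_{s_0}^n+C\eta^{1/3}$. Replacing integrals by Riemann sums costs at most $\mu^C\eta$. Hence, for large $s_0$ and some fixed $c_0>0$,
\begin{equation}\label{frame}
c_0\le\eta^n\sum_{x\in X}\ph(x)^2\le2.
\end{equation}
Tile $\R^n$ by a grid of half-open cubes $Q$ of side $h$. In the same way, (H) gives
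\begin{equation}\label{lev}
\eta^n\sum_{x\in X\cap Q}\sum_{i\in g}\xi_i(x)^2\le\frac2w.
\end{equation}

\step{Step 2. There are signs $\epsilon_x=\pm1$ and disjoint families $\cF_1,\dots,\cF_R$ of cubes meeting $X$, with all these cubes at mutual distance at least $h$, such that for all $r$ and $g$,}
\begin{equation}\label{sketch}
\sum_{Q\in\cF_r}\Big|\sum_{x\in X\cap Q}\epsilon_x\ph(x)\Big|^2\ge\|\ph\|^2\qquad(\ph\in H_g).
\end{equation}

Choose the signs, and a label in $\{0,\dots,R\}$ for each cube, independently and uniformly. For $r\ge1$, put a cube meeting $X$ in $\cF_r$ if its label is $r$ and its $3^n-1$ neighbors have label $0$. This event has probability $\beta=(R+1)^{-3^n}$. The separation of the chosen cubes is automatic.

Fix $r$ and $g$, and put $z_Q=\eta^{n/2}\sum_{x\in X\cap Q}\epsilon_x(\xi_i(x))_{i\in g}$. By \eqref{lev}, the event $|z_Q|^2>24/w$ has probability at most $1/12$. For any vector $a$ we have $\E(z_Q\cdot a)^4\le3(\E(z_Q\cdot a)^2)^2$. By Cauchy--Schwarz, that event carries at most half of $\E(z_Q\cdot a)^2$. So, by \eqref{frame}, the matrices
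$$Z_Q=\mathbf 1_{\{Q\in\cF_r\}}\mathbf 1_{\{|z_Q|^2\le24/w\}}\,z_Qz_Q^T$$
satisfy $c_0\beta/2\le\sum_Q\E Z_Q\le2$ as quadratic forms.

We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tr}. For independent, centered, symmetric matrices $G_l$ of size at most $N$, with $\|G_l\|\le b$ and $\|\sum\E G_l^2\|\le v$ in operator norm, it gives
$$\mathbb P\Big(\Big\|\sum G_l\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
Divide the cubes into $3^n$ classes according to their grid coordinates modulo $3$. Within a class the $Z_Q$ are independent. Apply the inequality to $Z_Q-\E Z_Q$ in each class, with $b=24/w$, $v=48/w$ and $t=c_0\beta/(4\cdot3^n)$. The probability of failure for some class, some $r$ and some $g$ is at most $CRN^2e^{-c\beta^2w}<1$. For some choice, therefore, $\sum_{Q\in\cF_r}z_Qz_Q^T\ge c_0\beta/4\ge\eta^n$ for all $r$ and $g$. This is \eqref{sketch}.

\step{Step 3. Test functions in $E_\nu$.}
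Let $\cF=\bigcup_r\cF_r$; it has at most $\mu^C$ members. For $Q\in\cF$, let $Q'$ and $Q''$ be the sets of points of $\Omega$ within distance $h/4$ and $h/2$ of $Q$, respectively. Put $G=\bigcup_{Q\in\cF}Q'$, $t=h^2/w$ and
$$f_Q=P_\nu e^{-t(A-\lambda_1)}(\chi_{Q''}\xi_1).$$
Then $f_Q\in E_\nu$, $\|f_Q\|\le1$, and
\begin{equation}\label{leak}
\|f_Q-\chi_{Q'}\xi_1\|_{L^2(G)}\le Ce^{-cw}.
\end{equation}
Indeed, removing $P_\nu$ costs $Ce^{-t\nu}=Ce^{-w}$. The Dirichlet heat kernel lies between $0$ and the Gaussian kernel, whose mass outside radius $h/4$ is $O(e^{-cw})$ at time $t$. On $G\setminus Q'$, apply this to $\chi_{Q''}\xi_1$. On $Q'$, apply it to $(1-\chi_{Q''})\xi_1$ and use $e^{-t(A-\lambda_1)}\xi_1=\xi_1$.

\step{Step 4. The balls.}
Let $\rho=\eta^{3n}$, and let $v$ be the volume of a ball of radius $\rho$. Take parameters $\tau_1,\dots,\tau_R\in\{0,1/N,\dots,1\}$. For $Q\in\cF_r$ and $x\in X\cap Q$, let $B_x$ be the open ball with center $x$ and volume
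$$|B_x|=v\Big(2+\tau_r\epsilon_x\frac{\eta^{n+1}}{\xi_1(x)}\Big).$$
By \eqref{crude}, this volume lies in $[v,3v]$, so the radius is at most $2\rho$. The balls are disjoint, they lie in $\Omega\setminus\overline{\omega_{s-1}}$, and $B_x\subset Q'$. Let $\omega_s$ be their union with $\omega_{s-1}$.

For $\ph\in E_\mu$, define the Euclidean vector
$$Y_r^{\tau_r}\ph=\Big(\int_{\omega_{s-1}}\ph f_Q+\sum_{x\in X\cap Q}\int_{B_x}\ph\,\xi_1\Big)_{Q\in\cF_r}.$$
It depends on $\tau_r$ and on none of the other parameters, and $|Y_r^\tau\ph|\le\eta^{-1}\|\ph\|$. By \eqref{leak}, its entry with index $Q$ is within $Ce^{-cw}\|\ph\|$ of $\langle\chi_{\omega_s}\ph,f_Q\rangle$. Hence
\begin{equation}\label{compare}
|Y_r^{\tau_r}\ph|\le\mu^C\big(\|P_\nu\chi_{\omega_s}\ph\|+e^{-cw}\|\ph\|\big).
\end{equation}
By \eqref{crude}, $\int_{B_x}\ph\xi_1=|B_x|\ph(x)\xi_1(x)+O(v\rho\mu^C\|\ph\|)$. Put $\gamma=v\eta^{n+2}$. For $\tau\ne\tau'$ and $0\ne\ph\in H_g$, \eqref{sketch} and \eqref{scales} give
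\begin{equation}\label{diff}
|Y_r^\tau\ph-Y_r^{\tau'}\ph|\ge v\Big(\frac{\eta^{n+1}}N-\mu^C\eta^{-n}\rho\Big)\|\ph\|>2\gamma\|\ph\|.
\end{equation}

\step{Step 5. The choice of the parameters.}
The contribution of $\omega_{s-1}$ may cancel that of the new balls. We choose each $\tau_r$ so as to halve the dimension of the space on which this can still happen.

For each $g$, start with $V_0=H_g$. Suppose $V_{r-1}\subset H_g$ has been defined for every $g$. Let $L$ be the restriction of $Y_r^\tau$ to $V_{r-1}$, and let $V^\tau$ be the spectral subspace of $L^*L$ for $[0,\gamma^2]$. By \eqref{diff}, $V^\tau\cap V^{\tau'}=\{0\}$ for $\tau\ne\tau'$. So each group has at most one value of $\tau$ with $\dim V^\tau>\frac12\dim V_{r-1}$. There are at most $N$ groups and $N+1$ values. Choose $\tau_r$ different from all the exceptional values, and set $V_r=V^{\tau_r}$. Since $2^R>N$, we reach $V_R=\{0\}$ for every group.

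Let $\ph\in H_g$ and $d_r=\dist(\ph,V_r)$, so that $d_0=0$ and $d_R=\|\ph\|$. If $\psi$ is the orthogonal projection of $\ph$ onto $V_{r-1}$, then
$$d_r\le d_{r-1}+\dist(\psi,V_r)\le d_{r-1}+\frac{|Y_r^{\tau_r}\psi|}\gamma
\le\Big(1+\frac1{\gamma\eta}\Big)d_{r-1}+\frac{|Y_r^{\tau_r}\ph|}\gamma .$$
As $\gamma\ge\eta^C$ and $R\le Cs^3$, iteration gives $\|\ph\|\le\eta^{-Cs^3}\max_r|Y_r^{\tau_r}\ph|$. By \eqref{compare} and \eqref{scales},
$$\|P_\nu\chi_{\omega_s}\ph\|\ge2\eta_{s+1}\|\ph\|\qquad(\ph\in H_g).$$
The balls of all later levels have total volume at most $C\eta_{s+1}^{3n^2-n}$. By \eqref{crude}, $\|\chi_{\omega\setminus\omega_s}\ph\|\le\eta_{s+1}\|\ph\|$. Since $\eta_{s+1}\ge e^{-w}$, \eqref{block} follows.
\end{proof}

\section{Further studies on the condition (H) and the exponent $\kappa$}

We now verify (H) in three situations, and then show that $\kappa=0$ for a dense set of planar domains. In Theorems \ref{general}--\ref{plane}, $\e>0$ and the open set $\omega_0$ with $\overline{\omega_0}\subset\Omega$ are arbitrary.

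\begin{Theorem}\label{general}
Some $\e$-enlargement $\omega$ of $\omega_0$ satisfies $\theta_c(\omega)\ge n/(n-1)$.
\end{Theorem}

\begin{proof}
By Lemma \ref{groups}(i) and \eqref{sogge}, $\sum_{i\in g}\xi_i^2\le C\mu_s^{(n-1)/2}$. Thus (H) holds with $h_s=\mu_s^{-(n-1)/(2n)}/w_s$. Apply \eqref{lower}.
\end{proof}

\begin{Theorem}\label{box}
If $\Omega$ is a box, then $\kappa=(n-2)/2$, and some $\e$-enlargement $\omega$ of $\omega_0$ satisfies $\theta_c(\omega)=n/(n-2)$.
\end{Theorem}

\begin{proof}
The eigenvalues are $\sum_{k=1}^n\beta_kj_k^2$, with fixed $\beta_k>0$ and integers $j_k\ge1$. Let $\mu$ be large. Dirichlet's approximation theorem gives positive integers $q\le C\mu^{2n}$ and $q_k$ with $|q\beta_k-q_k|\le\mu^{-2}$. For an eigenvalue $\lambda\le\mu$ we get $|q\lambda-\sum q_kj_k^2|\le C/\mu$. Hence the integer $\sum q_kj_k^2$ is the same for all such eigenvalues in an interval of length $\mu^{-2n-1}$.

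There are $O(\mu^{(n-2)/2})$ choices of $j_3,\dots,j_n$. For each of them, $q_1j_1+j_2\sqrt{-q_1q_2}$ has a prescribed norm $M\le\mu^C$. In an imaginary quadratic field, the number of algebraic integers of norm $M$ is at most six times the number of divisors of $M$. This is $\mu^{o(1)}$. So the interval contains at most $\mu^{(n-2)/2+o(1)}$ eigenvalues $\lambda_i\le\mu$.

In \eqref{D}, use this bound for $\sigma\ge(2n+3)\log\mu$, and the bound $N(\mu)$ for smaller $\sigma$. We obtain $D(\mu)\le\mu^{(n-2)/2+o(1)}$, so $\kappa=(n-2)/2$.

Each $H_g$ is a sum of full eigenspaces. Hence $\sum_{i\in g}\xi_i^2$ can be computed in the basis of products of sines, and it is at most $C\#g\le Cw_s^9D(\mu_s)$. Thus (H) holds with $h_s=(w_s^{11}D(\mu_s))^{-1/n}$, and $\alpha\le(n-2)/(2n)$. Now combine \eqref{lower} with Theorem \ref{upper}.
\end{proof}

\begin{Theorem}\label{plane}
Let $n=2$. If $\kappa=0$, some $\e$-enlargement $\omega$ of $\omega_0$ satisfies $\theta_c(\omega)=\infty$. If $\kappa>0$, no $\omega$ does.
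\end{Theorem}

\begin{proof}
By Lemma \ref{spread}, $\int_{Q\cap\Omega}\xi_i^2\le Ch^{2/3}$ for every square $Q$ of side $h$. If $\kappa=0$, then (H) holds with $h_s=(w_s^{11}D(\mu_s))^{-3/2}$, and $\alpha=0$. The second assertion follows from Theorem \ref{upper}.
\end{proof}

The next theorem is a quantitative planar version of Micheletti's theorem \cite{Mic} that small deformations make the spectrum simple. Repeated splitting of eigenvalue clusters was used for random Schr\"odinger operators in \cite{DE}. In the opposite direction, the gaps have lower limit zero for generic domains in the rough classes of \cite{Bo}.

\begin{Theorem}\label{dense}
Let $\Omega_0\subset\R^2$ be a smooth bounded domain. There are vector fields $V$, supported in a fixed disc and arbitrarily small in $C^\infty$, such that the eigenvalues of $\Omega_V=(\mathrm{Id}+V)(\Omega_0)$ satisfy
\begin{equation}\label{gap}
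\min_{\lambda_i\le\mu}(\lambda_{i+1}-\lambda_i)\ge\exp(-\mu^{1/2+o(1)})\qquad(\mu\to\infty).
\end{equation}
These domains have $\kappa=0$.
\end{Theorem}

\begin{proof}
We keep $V$ in a small $C^4$ ball, on which the constants in Steps 1 and 2 are uniform. By the min-max principle, $ci\le\lambda_i\le Ci$. Replacing $V$ by $V+W$ changes $\lambda_i$ by at most $C\|W\|_{C^1}\lambda_i$.

Let $\mu$ be large. Fix an integer $N_0\asymp\mu$ such that $\lambda_{N_0}>\mu$ for all these domains. For $0<\Gamma\le e^{-\sqrt\mu}$, a {\it $\Gamma$-chain} is a maximal set of consecutive indices whose successive eigenvalues differ by less than $\Gamma$. We consider only chains whose first index is at most $N_0$. All their indices are $O(\mu)$. The proof has three steps.

\step{Step 1. One direction of deformation for all chains.}
Let $e_i=\xi_i/\sqrt{\lambda_i}$, an orthonormal basis of $H_0^1(\Omega_V)$. For $i\le N_0$, put $F_i=(\partial_\nn e_i+\sqrt{-1}\,\partial_\nn e_{i+1})^2$. By \eqref{rellich} with $Z=x$, $\max_{\partial\Omega_V}|F_i|\ge c$. By elliptic regularity, $\|F_i\|_{C^1}\le\mu^C$. For a field $W$, let $\widetilde W=W\circ(\mathrm{Id}+V)^{-1}$ and
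$$L_i(W)=\int_{\partial\Omega_V}(\widetilde W\cdot\nn)F_i.$$
Take a maximum point of $|F_i|$. Let $W_i$ be the normal at that point times a bump of width $\mu^{-C}$ centered at its preimage. Then $|L_i(W_i)|\ge\mu^{-C}$.

If the $c_j$ are independent and uniform in $[0,1]$, then $|L_i(\sum_jc_jW_j)|<|L_i(W_i)|/(3N_0)$ has probability at most $2/(3N_0)$. So one combination avoids all these events. After rescaling it, we have a field $W$ with
\begin{equation}\label{W}
\|W\|_{C^1}\le1,\qquad\|W\|_{C^k}\le C_k\mu^{Ck}\ \ (k\ge1),\qquad|L_i(W)|\ge\mu^{-C}\ \ (i\le N_0).
\end{equation}

\step{Step 2. There is a constant $C_1\ge1$ with the following property. If the largest $\Gamma$-chain of $\Omega_V$ has $M\ge2$ elements, then for some $t\in[0,\Gamma]$ all $\Gamma\mu^{-C_1}$-chains of $\Omega_{V+tW}$ have fewer than $M$ elements.}

Pull the Dirichlet form and the $L^2$ product of $\Omega_{V+tW}$ back to $H_0^1(\Omega_V)$. They are represented by bounded operators $\mathsf A_t$ and $\mathsf B_t$, analytic in $t$, with $\mathsf A_0=\mathrm{Id}$. The compact self-adjoint operator
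$$S_t=\mathsf A_t^{-1/2}\mathsf B_t\mathsf A_t^{-1/2}=S_0+tS'+O(t^2),\qquad\|S'\|\le C,$$
has eigenvalues $1/\lambda_i(t)$. In the basis $\{e_i\}$,
$$S'_{ij}=\int(\dv\widetilde W)e_ie_j-\frac{\lambda_i^{-1}+\lambda_j^{-1}}2\int\big(\dv\widetilde W-\nabla\widetilde W-\nabla\widetilde W^T\big)\nabla e_i\cdot\nabla e_j.$$
For $i,j$ in one chain, integration by parts gives Hadamard's formula in the form
$$S'_{ij}=\frac1{\lambda_i}\int_{\partial\Omega_V}(\widetilde W\cdot\nn)\,\partial_\nn e_i\,\partial_\nn e_j+O(\mu^C\Gamma).$$

The {\it spread} of a symmetric matrix is its largest eigenvalue minus its smallest. It is a seminorm. Consider a chain with first indices $i,i+1$. By \eqref{W}, the block of $S'$ on this chain has spread at least
$$\big|S'_{ii}-S'_{i+1,i+1}+2\sqrt{-1}\,S'_{i,i+1}\big|\ge\mu^{-C_2}$$
for a constant $C_2$. Let $t_0=\Gamma\mu^{-C_3}$, with $C_3$ large. Among the values $t=0,t_0,\dots,N_0t_0$, at most one gives the block of $S_0+tS'$ a spread less than $t_0\mu^{-C_2}/2$. There are at most $N_0$ chains, so we can choose $t$ different from all these exceptional values.

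Each chain is separated from the rest of the spectrum of $S_0$ by at least $c\Gamma/\mu^2$. We use the quadratic residual bound \cite{LL}: if the two diagonal blocks of a symmetric matrix have spectra at distance $\delta>0$, then deleting the off-diagonal block $E$ and its transpose moves each ordered eigenvalue by at most $\|E\|^2/\delta$. This extends to our compact operators by finite-rank approximation. Hence, on a chain, the numbers $1/\lambda_i(t)$ are within $\mu^Ct^2/\Gamma$ of the eigenvalues of the block of $S_0+tS'$. For large $C_3$, this error is $o(t_0\mu^{-C_2})$.

So each old chain with at least two elements now contains a gap of at least $\Gamma\mu^{-C_1}$, for a suitable $C_1$. The gaps that bounded the old chains remain at least $\Gamma/2$. This proves Step 2.

\step{Step 3. Iteration.}
Start from $V=0$ and treat $\mu=\mu_s$ successively, for $s\ge s_0$. At each level, repeat Step 2 until all chains are singletons, and call the final threshold $\Gamma_s$. Level $s$ begins with
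$$\Gamma=\min\big(e^{-\sqrt{\mu_s}},\,\Gamma_{s-1}/\mu_s^2\big),\qquad\text{where }\Gamma_{s_0-1}=1.$$
By \eqref{W}, the changes of $V$ at level $s$ have total $C^k$ norm at most $C_k\mu_s^{Ck}e^{-\sqrt{\mu_s}}$. So the fields stay bounded and converge in $C^\infty$, and the limit is as small as we wish when $s_0$ is large. The later levels move $\lambda_1,\dots,\lambda_{N_0+1}$ by $o(\Gamma_s)$. Hence the first $N_0$ gaps of the limit domain are at least $\Gamma_s/2$.

It remains to count the repetitions. Let $\ph$ be an $L^2$-unit vector in the span of a chain whose least eigenvalue is $k^2\le C\mu$. By \eqref{rellich} with $Z=x$ and by elliptic regularity,
$$\|\partial_\nn\ph\|_{L^2(\partial\Omega_V)}\ge ck,\qquad\|\partial_\nn\ph\|_{H^l(\partial\Omega_V)}\le C_lk^{l+2}\quad(l\ge1).$$
The constants are uniform, because the fields are bounded in $C^\infty$. Thus $\partial_\nn\ph$ cannot be orthogonal to all trigonometric polynomials of degree at most $C_l'k^{1+1/l}$ on the boundary curves. The chain therefore has $O_l(k^{1+1/l})$ elements for every $l$.

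So level $s$ needs at most $\mu_s^{1/2+o(1)}$ repetitions. Summing over the levels gives $\log(1/\Gamma_s)\le\mu_s^{1/2+o(1)}$. Since $\mu_{s+1}=\mu_s^{1+o(1)}$, \eqref{gap} follows.

Finally, fix $\delta>0$ and let $\mu$ be large. The left side of \eqref{D} is always $O(\mu)$. For $\sigma\ge1+\log\mu$ it is $O(\sqrt\mu)$, by \eqref{sogge}. For $\sigma\ge\mu^{1/2+\delta}$ it is at most $1$, by \eqref{gap}. Hence $D(\mu)\le C\mu^\delta$, and $\kappa=0$.
\end{proof}

\begin{Remark}
Let $b_j$ be independent Brownian motions, and consider $dy+Ay\,dt=\chi_\omega\sum_ja_j\xi_j\,db_j$. Its strong Feller property is equivalent to null controllability with $(u_j/a_j)_j\in L^2(0,T;\ell^2)$ \cite[Theorem 7.2.1]{DZ}. For $\omega=\Omega$ this fails when $\theta>1$. For the sets of Theorem \ref{construct} it holds at all positive times when $\theta<1/(2\alpha)$. To see this, apply \eqref{obs} with a slightly larger exponent and use the Cauchy--Schwarz inequality.
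\end{Remark}

\begin{Remark}
Two questions are left open. The first is whether $\sup_\omega\theta_c(\omega)=n/(2\kappa)$ for every smooth $\Omega$. Since $D(\mu)$ dominates the multiplicities, Theorem \ref{upper} shows that any improvement of $n/(n-1)$ for a domain yields a power improvement of the multiplicity bound $O(\lambda^{(n-1)/2})$ for that domain. The second is whether the exponents found here can be attained by a connected region $\omega$ with smooth boundary. The regions constructed above have infinitely many components.
\end{Remark}

\end{document}
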